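# Johnson-Lindenstrauss Transform with Sign-Consistent Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson-Lindenstrauss matrices with sign-consistent columns need roughly $\log^2(1/\delta)$ rows for confidence $1-\delta$, rather than the usual $\log(1/\delta)$. We ask whether this cost comes from the signs of the *entries*, or only from the signs of the *inner products* between columns. The answer depends on the input dimension.

We show that a) for large inputs, non-negative inner products alone force the quadratic cost, up to logarithmic factors, and b) for small inputs they do not. In particular, there are restricted isometries of order $k$ with non-negative Gram matrix, polynomially many columns and only $k^{2-\gamma}$ rows, whereas non-negative matrices need $\Omega(k^2)$ rows.

The lower bound rests on a sharp geometric fact. If independent copies of a random unit vector in $\mathbb R^d$ never make an obtuse angle, then its sub-gaussian norm is $\Omega((d\log d)^{-1/4})$. Sparse binary vectors attain this bound.

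## 1 Introduction

### 1.1 Sign-Consistent JL Transform

A random $d\times m$ matrix $A$ is an *$(\epsilon,\delta)$-JL transform* [13] if every $x\in\mathbb R^m$ satisfies
$$\big||Ax|^2-|x|^2\big|\le\epsilon|x|^2\tag{1}$$
with probability at least $1-\delta$. Here $|\cdot|$ is the Euclidean norm, and we write $L=\log(1/\delta)$. For $\epsilon,\delta$ below an absolute constant, every such transform has
$$d=\Omega(\min(m,\epsilon^{-2}L)),\tag{2}$$
and this is optimal [12, 14].

A matrix is *sign-consistent* if each column is entirely non-negative or entirely non-positive. This models neurons that either excite or inhibit all of their targets. Allen-Zhu, Gelashvili, Micali and Shavit [1] constructed sparse sign-consistent transforms with $d=O(\epsilon^{-2}L^2)$, and Jagadeesan [11] simplified the analysis. Under mild restrictions on the parameters, [1] also shows that sign-consistency forces
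$$d=\Omega\left(\frac{L\min(L,\log m)}{\epsilon^2\log(L/\epsilon)}\right).\tag{3}$$

Restricted isometries pay a similar price. A matrix is *$(k,\epsilon)$-RIP* if (1) holds for all $k$-sparse $x$. Sign-consistent RIP matrices with many columns need about $k^2$ rows [1, 6].

### 1.2 JL Transform with Constraints on Overlaps

Skorski [18] approaches the sign-consistent transform through the abstract quadratic form
$$E(x)=\sum_{j\ne j'}Q_{j,j'}\sigma_j\sigma_{j'}x_jx_{j'},$$
where $\sigma_j$ are the column signs and $Q_{j,j'}$ are the overlaps of the unsigned columns. The entries of $A$ do not appear in this form. The visible trace of sign-consistency is the inequality $Q_{j,j'}\ge0$, which we turn into a definition.

**Definition 1 (Overlap-Consistent Matrix).** A matrix with columns $a_j$ is *overlap-consistent* if there are signs $\sigma_j$ such that $\sigma_j\sigma_{j'}\langle a_j,a_{j'}\rangle\ge0$ for all $j,j'$.

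This class is strictly larger than the sign-consistent one, even up to isometries: already five vectors with non-negative inner products need not fit in an orthant of any dimension [3]. The columns may come, up to sign, from any self-dual cone, such as the cone of positive semidefinite matrices.

The proof of (3) counts patterns of large coordinates, following [17], and then adds up $\ell_1$ norms of columns. Neither step is available without the orthant. We know of no earlier lower bound for the larger class beyond (2), and of no construction in it that beats the quadratic cost.

> **Question.** Do non-negative overlaps alone force the quadratic cost of sign-consistency?

**Remark.** We take the viewpoint of [18], but not its concentration theorem, which needs a stronger hypothesis than the one stated there. Let $Q_{1,2}=Q_{2,1}$ equal $M$ with probability $M^{-2}$ and $0$ otherwise, and let $x=(1,1)/\sqrt2$. Then $\mathbf EQ_{1,2}^2=1$, while $\Pr[E(x)>M/2]=1/(2M^2)$ is not exponentially small in $M$. The results of [1, 11] are unaffected.

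### 1.3 Contribution

#### 1.3.1 Results

Throughout, $X'$ is an independent copy of $X$ and $\|Z\|_q=(\mathbf E|Z|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

A JL guarantee controls only finitely many moments of a random column, so we work with the following notion.

**Definition 2 (Regular Vector).** A random vector $X\in\mathbb R^d$ is *$(v,\ell)$-regular* if
$$\|\langle X,u\rangle\|_q\le v\sqrt q\quad\text{for all }|u|=1,\ 2\le q\le\ell,\qquad\text{and}\qquad\|\langle X,X'\rangle\|_\ell\le v^2\ell.$$

**Theorem 3 (Main Theorem).** Let $X$ be a random unit vector in $\mathbb R^d$ with $\langle X,X'\rangle\ge0$ almost surely. If $X$ is $(v,\ell)$-regular for some $\ell\ge4\log(8d)$, then
$$v^2\,|\mathbf EX|^2\ge\frac{c}{d\log(8d)}.$$

The bound is sharp, including the logarithm. Define the sub-gaussian norm
$$\|X\|_\psi=\sup_{|u|=1}\ \sup_{q\ge2}\ q^{-1/2}\|\langle X,u\rangle\|_q.$$

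**Corollary 4 (No Cone Beats the Orthant).** Let $d\ge2$. The infimum of $\|X\|_\psi$ over random unit vectors in $\mathbb R^d$ with $\langle X,X'\rangle\ge0$ almost surely is $\Theta((d\log d)^{-1/4})$. Normalized random sparse binary vectors attain this order.

For large inputs, the main theorem answers our question positively.

**Theorem 5 (Large Inputs).** Let $\epsilon,\delta\le c$. Every $(\epsilon,\delta)$-JL transform supported on overlap-consistent $d\times m$ matrices has
$$d\ge c\min\left(m,\ \frac{L\min(L,\log m)}{\epsilon^2\log(1/\epsilon)\log(L/\epsilon)}\right).$$

No independence or sparsity is assumed. For fixed $\epsilon$, this extends (3) to the whole larger class. In general it loses a factor $\log(1/\epsilon)$ against (3). For $m\ge\max(1/\delta,\epsilon^{-2}L^2)$ it matches the construction of [1] up to the two logarithms in the denominator.

For small inputs the answer is negative, by a polynomial margin.

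**Theorem 6 (Restricted Isometries).** Fix $\epsilon\in(0,1/2]$ and an integer $\alpha\ge2$, and put $\gamma=1/(57+12\log_2\alpha)$.

- (a) For all large $k$ and all $m\le k^\alpha$, there is a $(k,\epsilon)$-RIP matrix with $m$ columns, at most $k^{2-\gamma}$ rows, and entrywise non-negative Gram matrix.
- (b) Every sign-consistent $(k,1/2)$-RIP matrix with $m\ge k^2$ columns has rank at least $k^2/36$.
- (c) Every overlap-consistent $(k,1/2)$-RIP matrix with $m\ge k^2$ columns has rank at least $k^{3/2}/18$.

Part (b) is a rank version of the known row bounds [1, 6]. It shows that, for $m\ge k^2$, no isometric embedding of the columns makes the matrices of (a) sign-consistent.

**Corollary 7 (Small Inputs).** Fix $\epsilon\le1/4$ and $\alpha,\gamma$ as above. Let $L$ be large and $L^2\le m\le L^\alpha$. There are overlap-consistent $(\epsilon,\delta)$-JL transforms with $d=O(L^{2-\gamma})$, while sign-consistent ones need $d=\Omega(L^2/\log^2m)$.

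#### 1.3.2 Proof Outline

The overlap $Q=\langle X,X'\rangle$ always has second moment at least $1/d$. If $Q$ is non-negative and has a small mean, then it must have a large third moment. Bounding this moment through the tails of $Q$ gives only the exponent $1/3$ in Corollary 4. To reach $1/4$, we bound a whitened third moment by the norm of a matrix series $\sum_iX_iT_i$.

For fully sub-gaussian $X$, Talagrand's majorizing measure theorem [19] compares such a series with a Gaussian one. Diakonikolas, Hopkins, Pensia and Tiegel [7] used this comparison to study moment tensors. In our setting the chaining has to stop when the available moments run out. The key step is to bound the remainder by a second matrix series, acting on a tensor power, which is controlled by the moments of $Q$ alone.

$$\boxed{\text{JL property}}\to\boxed{\text{regular column}}\to\boxed{\text{small matrix series}}\to\boxed{\text{small third moment}}\xrightarrow{\,Q\ge0\,}\boxed{\text{large }d}$$

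*Figure 1. The steps of the lower bound.*

For Theorem 6(a) we start from rank-one projections in $\mathbb R^D$. Their mean overlap is $1/D$, and the ones we use span at most $D^2/2$ dimensions. Tensor powers amplify the saving of $1/2$ into a polynomial one, while hypercontractivity keeps a fixed number of moments under control.

## 2 Preliminaries

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the semidefinite order. Given matrices $T_1,\dots,T_d$ and $z\in\mathbb R^d$, we write $T(z)=\sum_iz_iT_i$.

### 2.1 Gaussian Estimates

Let $g$ be a standard Gaussian vector in $\mathbb R^d$.

**Lemma 8 (Gaussian series [20]).** If $T_i$ are symmetric $N\times N$ matrices with $\sum_iT_i^2\preceq I$, then $\mathbf E\|T(g)\|\le\sqrt{2\log(2N)}$.

**Lemma 9 (Majorizing measures [19]).** Every non-empty compact $U\subset\mathbb R^d$ has subsets $U_j$, with $\#U_j\le2^{2^j}$, such that
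$$\sup_{u\in U}\sum_{j\ge0}2^{j/2}\operatorname{dist}(u,U_j)\le C\,\mathbf E\max_{u\in U}\langle u,g\rangle.$$

### 2.2 Matrix Series

The following normalization is similar to the degree reweighting used in [10].

**Lemma 10 (Rescaling).** For symmetric matrices $S_i$ and $\theta>0$, let
$$P=\theta I+\theta^{-1}\sum_iS_i^2,\qquad T_i=P^{-1/2}S_iP^{-1/2}.$$
Then $\sum_iT_i^2\preceq I$, and $S(z)\preceq\|T(z)\|\,P$ for all $z$.

*Proof.* Since $P^{-1}\preceq\theta^{-1}I$, we have $\sum_iS_iP^{-1}S_i\preceq\theta^{-1}\sum_iS_i^2\preceq P$. Multiplying by $P^{-1/2}$ on both sides gives the first claim. The second follows from $S(z)=P^{1/2}T(z)P^{1/2}$. ∎

The next estimate uses the tensor identity behind the bounds of Welch [21] and Alon [2].

**Lemma 11 (Trace bound).** Let $R_i$ be symmetric $M\times M$ matrices with $\sum_iR_i^2\preceq I$. For an even integer $q=2r\ge2$ and a random vector $X$ with finite $q$-th moments,
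$$\big\|\,\|R(X)\|\,\big\|_q\le M^{1/q}\,\|\langle X,X'\rangle\|_q^{1/2}.$$

*Proof.* For $J=(j_1,\dots,j_r)\in[d]^r$ put $X_J=X_{j_1}\cdots X_{j_r}$ and $R_J=R_{j_1}\cdots R_{j_r}$. The matrix $\Omega=(\mathbf EX_JX_{J'})_{J,J'}$ satisfies $\|\Omega\|^2\le\|\Omega\|_F^2=\mathbf E\langle X,X'\rangle^q$.

For every matrix $B$ we have $\sum_i\|R_iB\|_F^2\le\|B\|_F^2$. By induction, $\sum_J\|R_J\|_F^2\le M$. Therefore
$$\mathbf E\|R(X)\|^q\le\mathbf E\|R(X)^r\|_F^2=\mathbf E\Big\|\sum_JX_JR_J\Big\|_F^2\le\|\Omega\|\sum_J\|R_J\|_F^2\le M\|\Omega\|.\qquad∎$$

### 2.3 Binary Random Variables

**Lemma 12 (Kearns-Saul inequality [15]).** For $0<p<1/2$ and real $y$,
$$1-p+pe^y\le\exp\left(py+\frac{(1-2p)y^2}{4\log((1-p)/p)}\right).$$

**Lemma 13 (Hypercontractivity [4]).** Let $\xi_i$ be independent Rademacher variables and $\chi_S=\prod_{i\in S}\xi_i$. For $q\ge2$ and real coefficients $u_S$,
$$\Big\|\sum_Sq^{-\#S/2}u_S\chi_S\Big\|_q\le\Big(\sum_Su_S^2\Big)^{1/2}.$$

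## 3 Proof of the JL Lower Bound

We derive Theorem 5 from Theorem 3.

### 3.1 Reduction to a Single Matrix

Put $\Lambda=\min(L,\log m)$. If $\Lambda\le100\log(1/\epsilon)\log(L/\epsilon)$, the claim follows from (2). If $d>(L/\epsilon)^2$, it is immediate. Assume that neither holds, and set
$$n=\lceil e^{\Lambda/8}\rceil,\qquad\ell=\frac{\log n}{\log(1/\epsilon)}.$$
Since $\epsilon$ and $\delta$ are small, we then have
$$(L/\epsilon)^2\le n\le\min(m,2\delta^{-1/8}),\qquad\delta^{1/4}\le\epsilon/L,\qquad4\log(8d)\le\ell\le L.\tag{4}$$

For each integer $2\le k\le L$, consider the test vector $x^{(k)}=\sum_{i=1}^k\xi_ie_{j_i}$. Here the signs $\xi_i$ and the indices $j_i\in[n]$ are uniform and independent. We choose an overlap-consistent realization $A$ of the transform such that

- (i) inequality (1) holds for all $e_j$ and $e_j+e_{j'}$ with distinct $j,j'\le n$;
- (ii) for each $k$, inequality (1) fails with probability at most $\sqrt\delta$ over $x^{(k)}$.

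Such a realization exists. By the union bound and Markov's inequality, these requirements fail with probability at most $n^2\delta+L\sqrt\delta<1$.

By (i), the first $n$ columns satisfy $\big||a_j|^2-1\big|\le\epsilon$ and $|\langle a_j,a_{j'}\rangle|\le2\epsilon$ for $j\ne j'$. With the signs from Definition 1, let
$$X=\sigma_ja_j/|a_j|,\qquad j\text{ uniform in }[n].$$
Then $\langle X,X'\rangle\ge0$. The two indices coincide with probability $1/n$, so
$$\|\langle X,X'\rangle\|_\ell\le4\epsilon+n^{-1/\ell}=5\epsilon.\tag{5}$$

### 3.2 Tails of a Random Column

As in [1], we use the fact that a test vector can guess the signs of a few columns.

**Proposition 14.** For every unit vector $u$ and every $t>0$,
$$\Pr[|\langle X,u\rangle|\ge t]\le n^{-1/2}+2\exp\left(-\frac{Lt^2}{66\epsilon}\right).$$

*Proof.* Let $J=\{j\le n:|\langle a_j,u\rangle|\ge t\}$ and $p=\#J/n$. Suppose that $p>n^{-1/2}$. Then $\log(2/p)\le L/8$ by (4). Hence $k=\lfloor L/(4\log(2/p))\rfloor$ satisfies
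$$2\le k\le L,\qquad k-1\ge\frac{L}{12\log(2/p)}.$$

Let $G$ be the event that $j_i\in J$ and $\xi_i=\operatorname{sign}\langle a_{j_i},u\rangle$ for all $i\le k$. Its probability is $(p/2)^k\ge\delta^{1/4}$. By (ii), the conditional probability given $G$ that $x=x^{(k)}$ violates (1) is at most $\delta^{1/4}$.

Given $G$, the vectors $\xi_ia_{j_i}$ are independent and identically distributed, and their mean has inner product at least $t$ with $u$. Thus
$$\mathbf E\big[|Ax|^2\mid G\big]\ge k(1-\epsilon)+k(k-1)t^2,\qquad\mathbf E\big[|x|^2\mid G\big]=k+\frac{k(k-1)}{\#J}.$$
We always have $|Ax|^2\le2k^2$, so
$$\mathbf E\big[|Ax|^2\mid G\big]\le(1+\epsilon)\,\mathbf E\big[|x|^2\mid G\big]+2k^2\delta^{1/4}.$$
Combining these estimates with (4) and $\#J>\sqrt n$ gives
$$t^2\le\frac{2\epsilon}{k-1}+\frac2{\#J}+4\delta^{1/4}\le\frac{24\epsilon\log(2/p)}L+\frac{6\epsilon}L\le\frac{33\epsilon\log(2/p)}L.$$

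In all cases, then, $p\le n^{-1/2}+2\exp(-Lt^2/(33\epsilon))$. Since $|a_j|^2\ge1/2$, applying this with $t/\sqrt2$ proves the claim. ∎

### 3.3 Concluding the Lower Bound

Integrating Proposition 14 over $t\in[0,1]$ gives, for unit $u$ and $q\ge2$,
$$\|\langle X,u\rangle\|_q^2\le Cq\epsilon/L+2n^{-1/q}.$$
Taking $q=2$ and using (4), we obtain $|\mathbf EX|^2\le C\epsilon/L$.

For $q\le\ell$ we have $n^{-1/q}=\epsilon^{\ell/q}\le\epsilon q/\ell$, because $\epsilon^{y-1}\le e^{1-y}\le1/y$ for $y\ge1$. Together with (5) and $\ell\le L$, this shows that $X$ is $(v,\ell)$-regular with $v^2=C\epsilon/\ell$. Theorem 3 yields
$$d\log(8d)\ge c\,\epsilon^{-2}L\ell.$$
Finally, $\log(8d)\le3\log(L/\epsilon)$ and $\ell\ge\Lambda/(8\log(1/\epsilon))$. This proves Theorem 5. ∎

## 4 Proof of Main Theorem

### 4.1 Matrix Series with Regular Coefficients

We first extend Lemma 8 to regular vectors. Their coordinates need not be independent or centered.

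**Proposition 15.** Let $T_i$ be symmetric $N\times N$ matrices with $\sum_iT_i^2\preceq I$, and put $h=\log(8N)$. If $X$ is $(v,\ell)$-regular with $\ell\ge4h$, then
$$\big\|\,\|T(X)\|\,\big\|_h\le Cv\sqrt h.$$

The proof runs through Section 4.3. Put $\tilde T_i=T_i\oplus(-T_i)$ and
$$U=\big\{(\operatorname{tr}\rho\tilde T_i)_{i\le d}:\ \rho\succeq0,\ \operatorname{tr}\rho=1\big\}.$$
This set is compact, convex and symmetric, and $\|T(z)\|=\max_{u\in U}\langle u,z\rangle$. It lies in the unit ball, because $\sum_i(\operatorname{tr}\rho\tilde T_i)^2\le\sum_i\operatorname{tr}\rho\tilde T_i^2\le1$.

### 4.2 Bounding Short Directions

Let $t=\lfloor\ell/h\rfloor$ and define
$$F(z)=\max\{\langle u,z\rangle:\ u\in U,\ |u|\le t^{-1/2}\}.$$

**Proposition 16.** We have $\|F(X)\|_h\le Cv\sqrt h$.

*Proof.* We pass to $t$ copies of the space, a device also used for tensor PCA [9]. On $(\mathbb R^{2N})^{\otimes t}$ let $H_i=\sum_{b=1}^t\tilde T_i^{(b)}$, where $\tilde T_i^{(b)}$ acts as $\tilde T_i$ on the $b$-th factor. Apply Lemma 10 to the $H_i$ with $\theta=\sqrt t$, and call the resulting matrices $P$ and $R_i$.

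Let $u\in U$ come from $\rho$, and suppose that $|u|^2\le1/t$. Then
$$\operatorname{tr}\Big(\rho^{\otimes t}\sum_iH_i^2\Big)=t\operatorname{tr}\Big(\rho\sum_i\tilde T_i^2\Big)+t(t-1)|u|^2\le2t.$$
Hence $\operatorname{tr}(\rho^{\otimes t}P)\le3\sqrt t$, and
$$t\langle u,z\rangle=\operatorname{tr}\big(\rho^{\otimes t}H(z)\big)\le3\sqrt t\,\|R(z)\|.$$
The matrices $R_i$ do not depend on $u$, so $F(z)\le3t^{-1/2}\|R(z)\|$.

Choose an even integer $q\in(\ell/2,\ell]$. Then $q\ge h$, and the matrices $R_i$ have size $(2N)^t\le e^\ell\le e^{2q}$. Lemma 11 and regularity give
$$\|F(X)\|_h\le3e^2t^{-1/2}\,v\sqrt\ell\le Cv\sqrt h,$$
where we used $t\ge\ell/(2h)$. ∎

### 4.3 Truncated Chaining

By Lemmas 8 and 9, there are sets $U_j\subset U$ with $\#U_j\le2^{2^j}$, whose nearest-point maps $\pi_j$ satisfy
$$\sum_{j\ge0}2^{j/2}|u-\pi_ju|\le C\sqrt h\qquad\text{for all }u\in U.\tag{6}$$
Choose $j_0\le j_1$ with $2h\le2^{j_0}<4h$ and $\ell/2<2^{j_1}\le\ell$. Decompose
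$$u=\pi_{j_0}u+\sum_{j_0<j\le j_1}(\pi_ju-\pi_{j-1}u)+(u-\pi_{j_1}u).$$

The last term belongs to $2U$. By (6), its length is at most $C_1\sqrt{h/\ell}\le C_1t^{-1/2}$ for an absolute constant $C_1\ge2$. Its inner product with $X$ is therefore at most $C_1F(X)$.

To handle the other terms, let $W_{j_0}$ consist of the normalized non-zero points of $U_{j_0}$. For $j>j_0$, let $W_j$ consist of the normalized non-zero points of $U_j-U_{j-1}$. Then $\#W_j\le4^{2^j}$. Put
$$Z=\max_{j_0\le j\le j_1}\ \max_{w\in W_j}\frac{|\langle w,X\rangle|}{v\,2^{j/2}}.$$
Markov's inequality with exponent $2^j\le\ell$ gives, for $s\ge8$,
$$\Pr[Z>s]\le\sum_{j\ge j_0}(4/s)^{2^j}\le2(4/s)^{2h}.$$
Integration yields $\mathbf EZ^h\le8^h+2^{h+1}$, so $\|Z\|_h\le16$.

By (6) and $|\pi_{j_0}u|\le1$, these terms contribute at most $CZv\sqrt h$ to $\langle u,X\rangle$. Taking the maximum over $u$, we get
$$\|T(X)\|\le CZv\sqrt h+C_1F(X).$$
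Together with Proposition 16, this proves Proposition 15. ∎

### 4.4 Bounding the Third Moment

Now let $X$ be as in Theorem 3, and put $h=\log(8d)$. Define
$$\Sigma=\mathbf EXX^\top,\qquad Y=(\Sigma+I/d)^{-1/2}X.$$
Then $|Y|^2\le d$ and $\mathbf EYY^\top\preceq I$. Let $Y'$ correspond to $X'$, and write
$$Q=\langle X,X'\rangle,\qquad W=\langle Y,Y'\rangle,\qquad B=\mathbf E[QW^2].$$

**Proposition 17.** We have $B\le Cv^2dh$.

*Proof.* Let $S_i=\mathbf E[X_iYY^\top]$. Expanding the products gives
$$B=\sum_i\operatorname{tr}S_i^2=\mathbf E\big[Y^\top S(X)Y\big].$$
We may assume that $B>0$. Lemma 10 with $\theta=\sqrt{B/d}$ gives matrices $T_i$ and $P$ with $\operatorname{tr}P=2\sqrt{Bd}$.

The variable $V=Y^\top PY/\operatorname{tr}P$ satisfies $0\le V\le d$ and $\mathbf EV\le1$. Hence $\|V\|_{h/(h-1)}\le d^{1/h}\le e$. By Hölder's inequality and Proposition 15,
$$B\le2\sqrt{Bd}\;\mathbf E\big[\|T(X)\|\,V\big]\le C\sqrt{Bd}\;v\sqrt h.$$
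Dividing by $\sqrt B$ and squaring proves the claim. ∎

### 4.5 Using Non-Negativity

Let $\lambda_i$ be the eigenvalues of $\Sigma$, which sum to $1$. By the Cauchy-Schwarz inequality,
$$\mathbf E[QW]=\|\mathbf EXY^\top\|_F^2=\sum_i\frac{\lambda_i^2}{\lambda_i+1/d}\ge\frac{(\sum_i\lambda_i)^2}{\sum_i(\lambda_i+1/d)}=\frac12.$$
Since $Q\ge0$, we may apply the same inequality to $\sqrt Q$ and $\sqrt Q\,W$. This gives
$$\frac14\le\mathbf EQ\cdot\mathbf E[QW^2]=|\mathbf EX|^2B\le C|\mathbf EX|^2v^2d\log(8d).$$
This proves Theorem 3. ∎

### 4.6 Sharpness

*Proof of Corollary 4.* Let $v=\|X\|_\psi$. Since $|\langle X,X'\rangle|\le1$, the vector $X$ is $(v,\ell)$-regular for all large $\ell$. Also $|\mathbf EX|^2\le2v^2$. Theorem 3 gives $v^4\ge c/(d\log d)$.

For the upper bound we may assume that $d$ is large. Let $s=\lceil\sqrt{d/\log d}\rceil$ and $p=s/d$. Take $X=\eta/\sqrt s$, where $\eta$ is the indicator of a uniform $s$-subset of $[d]$. This is the unsigned column distribution of [1, 11, 18].

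For every $J\subset[d]$ we have $\mathbf E\prod_{i\in J}\eta_i\le p^{\#J}$. Expanding the product and applying Lemma 12, we get, for unit $u$ and $\lambda\ge0$,
$$\mathbf E\prod_i\big(1+\eta_i(e^{\lambda|u_i|}-1)\big)\le\prod_i\big(1-p+pe^{\lambda|u_i|}\big)\le\exp\Big(\lambda p\sqrt d+\frac{\lambda^2}{\log d}\Big).$$
The left side is the moment generating function of $\sum_i\eta_i|u_i|$. By Chernoff's bound and tail integration, this sum has $L^q$ norm at most $p\sqrt d+C\sqrt{q/\log d}$. Therefore
$$\|X\|_\psi\le\sqrt{s/d}+\frac{C}{\sqrt{s\log d}}\le C(d\log d)^{-1/4}.\qquad∎$$

## 5 Proof of the Separation for Small Inputs

### 5.1 Restricted Isometry from One Moment

Restricted isometries with independent heavy-tailed columns are studied in [8]. We give a short proof of the version we need. The passage through flat vectors follows [5].

**Proposition 18.** Let $a$ be a random unit vector with $\|\langle a,u\rangle\|_q\le\kappa|u|$ for all $u$. Suppose that
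$$8\kappa(2m)^{3/q}\sqrt k\log(ek)\le\epsilon\le1.$$
Then the matrix $A$ whose columns are $m$ independent copies of $a$ is $(k,\epsilon)$-RIP with positive probability.

*Proof.* Put $K=\kappa(2m)^{3/q}$, and call the vectors in $\{0,\pm1\}^m$ flat. Fix a flat $z$ with $j\ge1$ non-zero entries, and a $j$-set $J$ disjoint from its support. Condition on $Az$. By independence and Markov's inequality,
$$\Pr\big[|\langle a_i,Az\rangle|>K|Az|\text{ for all }i\in J\big]\le(2m)^{-3j}.$$
There are at most $(2m^2)^j$ such pairs $(z,J)$, and $\sum_{j\ge1}(4m)^{-j}<1$. So with positive probability none of these events occurs. Fix such an $A$, and let $\Delta$ be the least number for which it is $(k,\Delta)$-RIP.

*Flat vectors.* Let $z,z'$ be flat, with disjoint supports of sizes $s\le s'\le k$. By the choice of $A$, we can delete a coordinate from the larger support while changing $\langle Az,Az'\rangle$ by at most $K(1+\Delta)\sqrt s$. Repeat this, always deleting from the currently larger support. After at most $2s'$ steps one vector vanishes. Thus
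$$|\langle Az,Az'\rangle|\le2K(1+\Delta)s'\sqrt s\le2K(1+\Delta)\sqrt k\,|z||z'|.$$

*General vectors.* A $k$-sparse $x$ equals $\int_0^\infty z_\theta\,d\theta$, where $(z_\theta)_i=\operatorname{sign}(x_i)\mathbf 1[|x_i|>\theta]$. If $x_1^*\ge x_2^*\ge\dots$ are the absolute values of its entries, then
$$\int_0^\infty|z_\theta|\,d\theta=\sum_{i\le k}x_i^*(\sqrt i-\sqrt{i-1})\le\sum_{i\le k}\frac{x_i^*}{\sqrt i}\le|x|\sqrt{\log(ek)}.$$
Hence disjointly supported $k$-sparse vectors satisfy
$$|\langle Ax,Ax'\rangle|\le2K(1+\Delta)\sqrt k\log(ek)\,|x||x'|\le\frac\epsilon4(1+\Delta)|x||x'|.$$

*Decoupling.* Let $x$ be a $k$-sparse unit vector and $J$ a uniform subset of $[m]$. The columns have unit length, so $|Ax|^2-1=4\,\mathbf E_J\langle Ax_J,Ax_{J^c}\rangle$. Since $|x_J||x_{J^c}|\le1/2$, we obtain $\Delta\le\frac\epsilon2(1+\Delta)$. Therefore $\Delta\le\epsilon$. ∎

### 5.2 Construction

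*Proof of Theorem 6(a).* Put $q=512\alpha^2$ and $D=2q^2$. For $\xi\in\{\pm1\}^D$ define
$$\phi(\xi)=D^{-1/2}\big(1,\ (\xi_i\xi_j/q)_{i<j}\big).$$
This vector has $1+\binom D2\le D^2/2$ coordinates, and
$$\langle\phi(\xi),\phi(\xi')\rangle=\frac1D+\frac2{D^2}\sum_{i<j}\xi_i\xi_j\xi_i'\xi_j'=\frac{\langle\xi,\xi'\rangle^2}{D^2}.$$
Let $a=\phi(\xi^{(1)})\otimes\dots\otimes\phi(\xi^{(r)})$, with independent uniform $\xi^{(1)},\dots,\xi^{(r)}$. All possible values of $a$ are unit vectors, and any two have non-negative inner product.

The coordinates of $a$ are $D^{-r/2}q^{-\#S/2}\chi_S$, for distinct subsets $S$ of the $rD$ underlying signs. Lemma 13 gives
$$\|\langle a,u\rangle\|_q\le D^{-r/2}|u|.$$
Proposition 18 therefore applies when $r$ is the least integer such that
$$D^r\ge64\,\epsilon^{-2}(2m)^{6/q}\,k\log^2(ek).$$

Put $\beta=1/\log_2D=1/(19+4\log_2\alpha)$. The number of rows is at most
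$$(D^2/2)^r=(D^r)^{2-\beta}\le C_{\alpha,\epsilon}\,k^{2-\beta+12\alpha/q}\log^4(ek).$$
For $\alpha\ge2$ we have $12\alpha/q=3/(128\alpha)\le\beta/2$. Since $\gamma=\beta/3$, the number of rows is at most $k^{2-\gamma}$ for large $k$. ∎

### 5.3 Bounding the Rank

*Proof of Theorem 6(b) and (c).* Let $A$ be $(k,1/2)$-RIP, of rank $d_0$. Changing column signs preserves both properties. So we may assume that $A$ has non-negative entries in (b), and that $A^\top A$ does in (c).

For every $k$-set $J$ and every $u$ we have
$$\sum_{j\in J}\langle a_j,u\rangle^2\le\tfrac32|u|^2,\qquad|A\mathbf 1|\le m\sqrt{3/(2k)}.\tag{7}$$
The second bound holds because the all-ones vector $\mathbf 1$ is $m/k$ times the average indicator of a $k$-set.

(b) Let $\Pi$ be the orthogonal projection onto the range of $A$. Put $w_i=|\Pi e_i|$, so that $|w|^2=d_0$. Apply (7) with $u=\Pi e_i$. The $k$ largest entries of row $i$ have squares summing to at most $\frac32w_i^2$, and every other entry is at most $w_i\sqrt{3/(2k)}$. Since the entries are non-negative,
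$$\frac m2\le\|A\|_F^2\le\frac32d_0+\sqrt{\frac3{2k}}\,\langle w,A\mathbf 1\rangle\le\frac32d_0+\frac{3m\sqrt{d_0}}{2k}.$$
Thus $d_0\ge\min(m/6,k^2/36)=k^2/36$.

(c) Apply (7) with $u=a_i$. The $k$ largest entries of each row of $A^\top A$ have squares summing to at most $9/4$, and every other entry is at most $3/(2\sqrt k)$. Therefore
$$\frac{m^2}{4d_0}\le\frac{(\operatorname{tr}A^\top A)^2}{d_0}\le\|A^\top A\|_F^2\le\frac{9m}4+\frac3{2\sqrt k}|A\mathbf 1|^2\le\frac{9m}4+\frac{9m^2}{4k^{3/2}}.$$
Since $m\ge k^2$, this gives $d_0\ge k^{3/2}/18$. ∎

### 5.4 Concluding the Separation

*Proof of Corollary 7.* Krahmer and Ward [16, Theorem 3.1] proved that a $(k,\epsilon/4)$-RIP matrix with $k\ge40\log(4/\delta)$ becomes an $(\epsilon,\delta)$-JL transform when its columns are multiplied by independent random signs. Apply this to the matrix of Theorem 6(a) with $k=\lceil40\log(4/\delta)\rceil$. The resulting transform is overlap-consistent and has $O(L^{2-\gamma})$ rows.

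Conversely, take a sign-consistent $(\epsilon,\delta)$-JL transform and put $k=\lfloor L/(2\log(9m))\rfloor$. In the unit sphere of each $k$-dimensional coordinate subspace, choose a $1/4$-net with at most $9^k$ points. Since $(9m)^k\delta<1$, some sign-consistent realization satisfies (1) on all these nets. The norm of a quadratic form is at most twice its largest absolute value on a $1/4$-net, so this realization is $(k,2\epsilon)$-RIP. Theorem 6(b) gives $d\ge k^2/36$. ∎

## 6 Conclusion

For large inputs, the cost of sign-consistency is explained by the angles between columns, and no cone improves on the orthant by more than logarithmic factors. For small inputs, tensor products of positive semidefinite matrices do polynomially better.

Two gaps remain. We do not know whether the factor $\log(1/\epsilon)$ in Theorem 5 can be removed. For restricted isometries with non-negative Gram matrix and $k^\alpha$ columns, we have only located the optimal exponent of $k$ between $3/2$ and $2-\gamma$.

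## References

1. Z. Allen-Zhu, R. Gelashvili, S. Micali, N. Shavit. Sparse sign-consistent Johnson-Lindenstrauss matrices: compression with neuroscience-based constraints. *PNAS* 111, 2014. arXiv:1411.5383.
2. N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.* 273, 2003.
3. A. Berman, N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.
4. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
5. J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Math. J.* 159, 2011.
6. V. Chandar. A negative result concerning explicit matrices with the restricted isometry property. Preprint, 2008.
7. I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.
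8. O. Guédon, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19, 2017.
9. M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.
10. J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.
11. M. Jagadeesan. Simple analysis of sparse, sign-consistent JL. *RANDOM*, 2019. arXiv:1708.02966.
12. T. S. Jayram, D. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9, 2013.
13. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
14. D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson-Lindenstrauss families. *RANDOM*, 2011.
15. M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998. For a full proof see D. Berend, A. Kontorovich, On the concentration of the missing mass, *Electron. Commun. Probab.* 18, 2013.
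16. F. Krahmer, R. Ward. New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.* 43, 2011.
17. J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
18. M. Skorski. Simple analysis of Johnson-Lindenstrauss transform under neuroscience constraints. arXiv:2008.08857, 2020.
19. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
20. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
21. L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.
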